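# THE INTEGRAL RULE FOR VECTOR VALUED GENERALIZED GRADIENTS AS A WEAK LIMIT OF THE SUM RULE

Claude

*Autonomous unpublished manuscript*

**We give a short proof of Papageorgiou's theorem on the generalized gradient of an integral of locally o-Lipschitz mappings. The domain is a separable Banach space, the range is a Banach lattice with order continuous norm, and the difference quotients have integrable majorants. The last condition is used tacitly in the original proof, and we show that the theorem is false without it. Our argument needs no Fatou lemma, no Radon–Nikodym theorem and no disintegration theorem.**

**1. Introduction.** Papageorgiou [11] carried Clarke's calculus over to mappings with values in a Banach lattice $Y$. The deepest rule of that calculus, [11, Theorem 4.1], says that for $f=\int_\Omega f_\omega\,d\mu$,
$$\partial f(x)\subseteq\int_\Omega\partial f_\omega(x)\,d\mu(\omega),$$
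with equality when the $f_\omega$ are o-regular. There the domain is separable, and $Y$ is separable, order complete, weakly sequentially complete and has the Radon–Nikodym property. The proof follows Clarke [2]. A lattice version of Fatou's lemma reduces the problem to the convex case, which is then quoted from Saint-Pierre's extension [12] of Strassen's theorem [14].

We avoid both stages. A finite partition of $\Omega$ writes $f$ as a finite sum, so the sum rule splits a given $A\in\partial f(x)$ into one operator for each cell. We spread each operator evenly over its cell and take a weak limit as the partition is refined. This produces the required selection. Of the hypotheses on $Y$ we use only their consequence that the norm is order continuous, so $c_0$ and $L_1[0,1]$ are also allowed.

The statement in [11] needs one correction. It assumes an integrable majorant for the values of $f_\omega$, while its proof applies Fatou's lemma to the difference quotients. As printed it fails even for $X=Y=\mathbb R$. We prove it under exactly the domination which that application of Fatou's lemma requires.

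In §2 we fix the definitions and state the two textbook facts that we use. The sum rule is in §3 and the main theorem in §4. In §5 we justify the correction, and in §6 we compare our proof with earlier ones. No result of [11] is used.

Throughout, $X$ is a real Banach space, $x\in X$ is fixed, and $Y$ is an order complete Banach lattice.

**2. Preliminaries.** We use basic properties of the Bochner integral [4] and the following facts.

**(A)** (Hahn–Banach–Kantorovich; see [1, Chapter 1].) Let $p$ be a sublinear mapping from a vector space $V$ into $Y$. A linear operator on a subspace of $V$ which is majorized there by $p$ has a linear extension to $V$ majorized by $p$.

**(B)** ([9, Theorem 2.4.2].) The following properties of a Banach lattice are equivalent, and they imply order completeness:

- the norm is order continuous, i.e. $u_\alpha\downarrow0$ implies $\|u_\alpha\|\to0$;
- monotone order bounded sequences converge in norm;
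- order intervals are weakly compact.

Every separable order complete Banach lattice has these properties [8, Propositions 1.a.7 and 1.a.8].

A mapping $g\colon X\to Y$ is *locally o-Lipschitz* if each bounded open set $U$ admits a $y\ge0$ in $Y$ with $|g(z)-g(z')|\le y\|z-z'\|$ for $z,z'\in U$. Such a mapping is continuous. For any $g$ put
$$\Delta g(z,t;d)=\frac{g(z+td)-g(z)}{t},\qquad W_n=\{(z,t):\|z-x\|<1/n,\ 0<t<1/n\}.$$

DEFINITION 2.1. We call $g$ *admissible* if for each $d\in X$ the quotients $\Delta g(\cdot\,;d)$ are order bounded on some $W_n$. For such $g$ and large $n$ we set
$$S_ng(d)=\sup_{(z,t)\in W_n}\Delta g(z,t;d),\qquad g^0(x;d)=\inf_nS_ng(d),$$
$$\partial g(x)=\{A\in\mathcal L(X,Y):Ad\le g^0(x;d)\text{ for all }d\in X\}.$$
We call $g$ *o-regular at $x$* if, for every $d$, $\Delta g(x,t;d)$ order converges to $g^0(x;d)$ as $t\downarrow0$.

REMARK. In [11], $g^0(x;d)$ is described both in this way and as the supremum of $\limsup_j\Delta g(z_j,t_j;d)$ over all sequences $(z_j,t_j)\to(x,0)$. The two agree when the norm is order continuous. Clearly no such limit superior exceeds $g^0(x;d)$. Conversely, choose finite sets $F_n\subseteq W_n$ such that $v_n=\sup_{F_n}\Delta g(\cdot\,;d)$ is within $1/n$ of $S_ng(d)$ in norm, and list their points in one sequence. Every tail supremum along it majorizes all but finitely many $v_n$, hence also their norm limit $g^0(x;d)$.

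LEMMA 2.1. *If $g,h$ are admissible, then $g^0(x;\cdot)$ is sublinear and $(g+h)^0(x;\cdot)\le g^0(x;\cdot)+h^0(x;\cdot)$. If $g$ is locally o-Lipschitz, with constant $y$ on the open unit ball about $x$, then $g$ is admissible and*
$$|g^0(x;d)-g^0(x;e)|\le y\|d-e\|\qquad(d,e\in X).$$

*Proof.* For $c>0$ we have
$$\Delta g(z,t;cd)=c\,\Delta g(z,ct;d),\qquad \Delta g(z,t;d+e)=\Delta g(z+te,t;d)+\Delta g(z,t;e).$$
The maps $(z,t)\mapsto(z,c^{\pm1}t)$ and $(z,t)\mapsto(z+te,t)$ send $W_m$ into a given $W_n$ once $m$ is large. Sublinearity follows, because the infimum of a sum of two decreasing sequences is the sum of their infima. For the same reason $S_n(g+h)\le S_ng+S_nh$ gives the second claim.

In the o-Lipschitz case, $|\Delta g(\cdot\,;d)|\le y\|d\|$ on $W_n$ for large $n$. Hence $g^0(x;d)-g^0(x;e)\le g^0(x;d-e)\le y\|d-e\|$, and we may exchange $d$ and $e$. □

**3. Generalized gradients and the sum rule.**

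LEMMA 3.1. *Let $g_1,\dots,g_m$ be admissible and let $A\in\partial(g_1+\dots+g_m)(x)$. Then $A=A_1+\dots+A_m$ with $A_i$ linear and $A_i\le g_i^0(x;\cdot)$.*

*Proof.* By Lemma 2.1, $p(d_1,\dots,d_m)=\sum_ig_i^0(x;d_i)$ is sublinear on $X^m$ and majorizes the operator $(d,\dots,d)\mapsto Ad$ on the diagonal. Extend this operator by (A), and let $A_i$ be the restriction of the extension to the $i$-th factor. □

The same tools give the basic properties of $\partial g(x)$ (compare [11, Theorem 3.1] and [15]). We record the standard argument, although §4 does not depend on it.

PROPOSITION 3.1. *If $g$ is locally o-Lipschitz, then $\partial g(x)$ is nonempty, convex and equicontinuous, it contains every linear minorant of $g^0(x;\cdot)$, and $g^0(x;d)=\max\{Ad:A\in\partial g(x)\}$. If the order intervals of $Y$ are weakly compact, then $\partial g(x)$ is compact in the weak operator topology.*

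*Proof.* The linear minorants form a convex set and satisfy $|Ad|\le y\|d\|$. Applying (A) to $td\mapsto t\,g^0(x;d)$ on $\mathbb Rd$ gives one with $Ad=g^0(x;d)$. Finally, they form a closed subset of the product of the intervals $[-y\|d\|,y\|d\|]$, $d\in X$, each with its weak topology. □

The strong operator topology, named in [11], cannot be used here. For $g(t)=|t|\mathbf 1\in L_2[0,1]$, the set $\partial g(0)$ is the interval $[-\mathbf 1,\mathbf 1]$, which is not norm compact.

**4. The generalized gradient of an integral.** Let $(\Omega,\Sigma,\mu)$ be any positive measure space and let $L=L_1(\mu,Y)$ be the Banach lattice of Bochner integrable functions. We consider mappings $f_\omega\colon X\to Y$ satisfying two conditions.

**(H1)** Almost every $f_\omega$ is locally o-Lipschitz, and $\omega\mapsto f_\omega(z)$ belongs to $L$ for each $z\in X$.

**(H2)** For each $d\in X$ there are an integer $n(d)$ and $k_d\in L$ such that, for almost all $\omega$, $|\Delta f_\omega(\cdot\,;d)|\le k_d(\omega)$ on $W_{n(d)}$.

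The hypotheses of [11] imply (H1), by Pettis' measurability theorem, and they imply that the norm of $Y$ is order continuous, by (B). Condition (H2) is the correction mentioned in §1. It holds, for example, if the $f_\omega$ have an integrable o-Lipschitz constant on a neighborhood of $x$.

As in [2], $\int_\Omega\partial f_\omega(x)\,d\mu$ denotes the set of $A\in\mathcal L(X,Y)$ for which there are operators $A_\omega$, lying in $\partial f_\omega(x)$ for almost all $\omega$, such that for every $d$ the function $\omega\mapsto A_\omega d$ is in $L$ and has integral $Ad$.

THEOREM 4.1. *Let $X$ be separable, let $Y$ have order continuous norm, and assume* (H1) *and* (H2). *Then $f(z)=\int_\Omega f_\omega(z)\,d\mu$ is admissible and*
$$\partial f(x)\subseteq\int_\Omega\partial f_\omega(x)\,d\mu(\omega).$$
*Equality holds if almost every $f_\omega$ is o-regular at $x$.*

*Proof.* We may assume that every $f_\omega$ is locally o-Lipschitz and that $k_{-d}=k_d$. By (B) and dominated convergence, monotone order bounded sequences converge in $L$. So, by (B) again, the order intervals of $L$ are weakly compact.

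For $n\ge n(d)$ put $s_{n,d}(\omega)=S_nf_\omega(d)$. By continuity this supremum may be taken over a fixed countable dense subset of $W_n$. By (B) it is therefore an almost everywhere limit of finite suprema of measurable functions. Since $|s_{n,d}|\le k_d$, we have $s_{n,d}\in L$.

For $E\in\Sigma$ let $f_E=\int_Ef_\omega\,d\mu$. Since $\Delta f_E=\int_E\Delta f_\omega\,d\mu$, each $f_E$ is admissible and
$$f_E^0(x;d)\le\int_Es_{n,d}\,d\mu\le\int_Ek_d\,d\mu\qquad(n\ge n(d)).\tag{1}$$

*Step 1: splitting.* Let $A\in\partial f(x)$. For a finite measurable partition $\pi$ of $\Omega$, Lemma 3.1 gives $A=\sum_{E\in\pi}A_E$ with $A_E$ linear and $A_E\le f_E^0(x;\cdot)$. Let $\pi'$ consist of the cells with $0<\mu(E)<\infty$. Define linear maps $T_\pi\colon X\to L$ and $M_\pi\colon L\to L$ by
$$T_\pi d=\sum_{E\in\pi'}\frac{\chi_E}{\mu(E)}\,A_Ed,\qquad M_\pi u=\sum_{E\in\pi'}\frac{\chi_E}{\mu(E)}\int_Eu\,d\mu .$$
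Applying (1) to $d$ and $-d$ gives $A_Ed\le\int_Es_{n,d}\,d\mu$ and $|A_Ed|\le\int_Ek_d\,d\mu$. Hence
$$T_\pi d\le M_\pi s_{n,d},\qquad |T_\pi d|\le M_\pi k_d,\qquad\Big|Ad-\int_\Omega T_\pi d\,d\mu\Big|\le\int_\Omega(k_d-M_\pi k_d)\,d\mu,\tag{2}$$
where the last estimate is the sum over the cells outside $\pi'$.

*Step 2: the weak limit.* Direct the partitions by refinement. The $M_\pi$ are contractions which eventually fix each integrable simple function, so $M_\pi u\to u$ for every $u\in L$.

The truncation $u_\pi(d)=(T_\pi d\wedge k_d)\vee(-k_d)$ lies in the weakly compact interval $[-k_d,k_d]$, and
$$|T_\pi d-u_\pi(d)|=(|T_\pi d|-k_d)^+\le|M_\pi k_d-k_d|\to0\quad\text{in }L.$$
By Tychonoff's theorem there is one subnet along which $u_\pi(d)$, and hence $T_\pi d$, converges weakly for every $d$. The limit $Td$ is linear in $d$. The positive cone of $L$ is weakly closed and the integral is weakly continuous, so (2) yields $Td\le s_{n,d}$ for all $n\ge n(d)$, and $\int_\Omega Td\,d\mu=Ad$.

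Choose a representative $\tau_d$ of $Td$ and take the infimum over $n$ pointwise. For each $d$ we obtain
$$\tau_d(\omega)\le f_\omega^0(x;d)\ \text{ a.e.},\qquad\int_\Omega\tau_d\,d\mu=Ad.\tag{3}$$

*Step 3: the null sets.* Let $y_\omega$ be the constant of Lemma 2.1 for $f_\omega$. By (3) and the linearity of $T$, for each pair $d,e$,
$$\tau_{d+e}(\omega)=\tau_d(\omega)+\tau_e(\omega),\qquad|\tau_d(\omega)-\tau_e(\omega)|\le y_\omega\|d-e\|\quad\text{a.e.}\tag{4}$$
Let $D$ be a countable dense rational subspace of $X$. Outside one null set, (3) and (4) hold for all $d,e\in D$. For such $\omega$, the map $d\mapsto\tau_d(\omega)$ is additive and Lipschitz on $D$, so it extends to some $A_\omega\in\mathcal L(X,Y)$. Since $f_\omega^0(x;\cdot)$ is continuous, $A_\omega\in\partial f_\omega(x)$. Put $A_\omega=0$ on the null set.

Given $d\in X$, take $d_j\in D$ with $d_j\to d$. By (4), $A_\omega d=\lim_j\tau_{d_j}(\omega)=\tau_d(\omega)$ a.e. Thus $Ad=\int_\Omega A_\omega d\,d\mu$ by (3), and the inclusion is proved.

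*Step 4: the regular case.* Let $A$ belong to the right-hand side, with selection $A_\omega$. For almost all $\omega$ the quotients $\Delta f_\omega(x,1/m;d)$ converge to $f_\omega^0(x;d)$ in order, hence in norm. By (H2) and dominated convergence,
$$Ad\le\int_\Omega f_\omega^0(x;d)\,d\mu=\lim_{m\to\infty}\Delta f(x,1/m;d)\le S_nf(d)\qquad(n\ge n(d)).$$
Therefore $Ad\le f^0(x;d)$ for all $d$, that is, $A\in\partial f(x)$. □

**5. The domination hypothesis.** In place of (H2), the statement in [11] asks that $|f_\omega(z)|\le\phi(\omega)$ for all $z$, with $\phi\in L$. This is not enough.

EXAMPLE 5.1. Take $X=Y=\mathbb R$, $x=0$, and $\Omega=(0,1)$ with Lebesgue measure. Let
$$f_\omega(z)=\min\{1,(z/\omega-1)^+\}.$$
Each $f_\omega$ is Lipschitz and has values in $[0,1]$, so the printed hypotheses hold. Each vanishes near $0$, so $\partial f_\omega(0)=\{0\}$. But $f(z)=0$ for $z\le0$, while for $0<z\le1$
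$$f(z)=\frac z2+\int_{z/2}^z\Big(\frac z\omega-1\Big)d\omega=z\log2 .$$
Hence $\partial f(0)=[0,\log2]$, and the inclusion fails.

The Fatou lemma of [11] (Proposition 4.3 there) requires the sequence to which it is applied to have a majorant in $L$. It is applied to the difference quotients along sequences tending to $(x,0)$. We check that (H2) asks for no more than this.

PROPOSITION 5.1. *Let $X$ be separable, let $Y$ have order continuous norm, and assume* (H1). *Suppose that for every $d$ and every sequence $(z_j,t_j)\to(x,0)$ with $t_j>0$, the functions $\omega\mapsto|\Delta f_\omega(z_j,t_j;d)|$ have a common majorant in $L$. Then* (H2) *holds.*

*Proof.* Fix $d$. Enumerate a countable dense subset of each $W_n$, and let $v_{n,m}(\omega)$ be the supremum of $|\Delta f_\omega(\cdot\,;d)|$ over its first $m$ points. Suppose that for each $n$ some $v_{n,m(n)}$ has norm greater than $n$ in $L$. Listing the corresponding points for $n=1,2,\dots$ gives a sequence tending to $(x,0)$ with no majorant, a contradiction. So $\sup_m\|v_{n,m}\|_L<\infty$ for some $n$.

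For almost all $\omega$ the increasing sequence $(v_{n,m}(\omega))_m$ is order bounded by (H1), so by (B) it has a norm limit $k_d(\omega)$. Scalar monotone convergence gives $k_d\in L$. By continuity, $k_d(\omega)$ majorizes $|\Delta f_\omega(\cdot\,;d)|$ on all of $W_n$. □

**6. Discussion of related work.** The proofs of Clarke [2] and Papageorgiou [11] first establish $f^0(x;d)\le\int f_\omega^0(x;d)\,d\mu$ and then disintegrate a linear minorant of the right-hand side. In [11] the first stage takes a vector Fatou lemma, proved through the theory of $KB$-spaces. The second is delegated to [12], which we know only through its use in [11]. The later scalar proof of Mordukhovich and Sagara [10] has the same two stages. In the scalar convex case, the recent proof of Dentcheva and Ruszczyński [3] combines (A) with a Radon–Nikodym theorem and a measurable selection theorem.

In our proof of the inclusion, the limit superior is never interchanged with the integral. The operator $T$ is built first and lies below every $s_{n,d}$, so the limit in $n$ is just the pointwise infimum in (3). There is also no vector measure to construct or differentiate. The imported facts (A) and (B) do not involve measures, and the order continuity in (B) is already used in [11].

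The closest general results are those of Kusraev and Kutateladze [5], [7], who extend Strassen's theorem to operators with values in order complete lattices. The disintegration formula of [5] rests on the structure theory of Maharam operators. The Bochner integral is such an operator when $Y$ has order continuous norm [6, 4.1.3]. So the Radon–Nikodym property can be removed from the convex stage by their methods too, and we do not claim that removal as new. Our proof needs none of that theory.

The individual devices are classical. Lemma 3.1 is the usual diagonal proof of the sum rule. Strassen's theorem for a finitely supported measure is that rule, as noted for example in [13]. Averaging over partitions and passing to a limit by weak compactness comes from the Dunford–Pettis–Phillips circle of representation theorems [4, Chapter III], and Step 3 is the customary separability argument. Our contribution is to apply these devices directly to the nonconvex mappings $f_E$, so that a single weak limit replaces both stages of the earlier proof. We have not found this argument in the literature.
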